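\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\hXi}{\widehat\Xi}
\newcommand{\our}{\texttt{D-SP}}

\title{Minimax Few-shot Learning of Linear Invariant Features\\
with Dithered Subspace Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression tasks with too few samples to be solved separately can be solved
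together when their coefficients share a low-dimensional subspace. We study $T$
tasks with $m$ Gaussian samples each, noise level $\sigma$, and a shared
$s$-dimensional subspace of $\R^d$. We give a polynomial-time algorithm,
\texttt{Dithered Subspace Pursuit} (\our), and a matching lower bound. Above an
explicit number of tasks, they determine the minimax subspace error up to
absolute constants for all $m$ and $\sigma$, except for five values of $m$ when
$\sigma<1/s$. The rate has no logarithm or condition number, and it has a phase
transition at $m=s$. Without noise, $m=s+1$ samples per task suffice for
geometric convergence. For well-spread tasks the leading requirement is
$T(m-s)\gtrsim sd\log(2s)$, within a factor $\log(2s)$ of what identifiability
demands.
\end{abstract}

\section{Introduction}

In many applications it is easy to find related data sources and hard to collect
many samples from any one of them. Multi-task learning compensates by estimating
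what the sources have in common. Its standard test case is the linear model
\begin{equation}\label{model}
 y_t=X_t\theta_t^*+\varepsilon_t,\qquad X_t\in\R^{m\times d},\quad t=1,\dots,T,
\end{equation}
under hard parameter sharing: the matrix
$\Theta^*=[\theta_1^*,\dots,\theta_T^*]^\top$ equals $W^*B^*$, where
$B^*\in\R^{s\times d}$ has orthonormal rows. We ask how accurately the row space
of $B^*$ can be learned for each $m$ and each noise level $\sigma$, and how many
tasks this takes. Below, $\lambda$ is a lower bound on the $s$-th eigenvalue of
$\Theta^{*\top}\Theta^*/T$.

\subsection*{Related Work}

Our starting point is the hard thresholding method \texttt{Meta-SP} of Zhang, Liu
and Zhang \cite{ZLZ}. Their main theorem gives geometric convergence to a
Frobenius error of order $\sigma\sqrt{dT/m}$. It implies a subspace error of
order $\sigma\sqrt{d/(m\lambda)}$, and they ask for a bound that decreases with
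$T$. The theorem rests on a restricted isometry property, which requires $m\ge d$
(Section~\ref{sec:rip}). The gradient method of Ding, Du and Fang \cite{DDF} has
a nearly optimal error, but its isometry assumption also requires $m\ge d$.

Moment methods \cite{TJJ,Kong} work with few samples per task. For
$\sigma\asymp1$, Niu, Su, Xu and Yang \cite{Niu} proved the lower bound
\begin{equation}\label{known}
 \min\Big\{1,\ \sqrt{\frac{d}{mT\lambda}}+\sqrt{\frac{d}{m^2T\lambda^2}}\Big\}
\end{equation}
and attained it up to logarithms and a condition number factor. Cai, Chakraborty
and Kpotufe \cite{CCK} attain \eqref{known} up to constants when $m\gtrsim d$,
and up to logarithms for Gaussian designs with $m\gtrsim s$. These are the
sharpest statistical results we know. When $m<d$, their error bounds do not
vanish as $\sigma\to0$. The same holds for the trace norm bound of \cite{BKF}.

Alternating methods do benefit from small noise \cite{TJNO,Collins,NV,Vas,SV}, but
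their guarantees need more samples. Consider the noiseless case with bounded
condition number and incoherence. Thekumparampil et al.\ \cite{TJNO} require
$m\gtrsim s^2$ and $mT\gtrsim ds^2$, up to logarithms. Vaswani \cite{Vas} reaches
accuracy $\epsilon$ when
\begin{equation}\label{vas}
 m\gtrsim\max\{s,\log d,\log T\}\log(1/\epsilon),\qquad
 mT\gtrsim(d+T)\,s\,(s+\log(1/\epsilon)).
\end{equation}

\subsection*{A Prelude to Our Approach and Our Contributions}

Given a candidate subspace, we rotate the $m$ equations of a task. The $r$
best-conditioned ones fit the coefficient inside the subspace, and the other
$m-r$ measure what the subspace misses. For Gaussian designs the two parts are
conditionally independent, so a single spare equation is already useful. A step
built from these statistics halves the error on an independent batch of tasks.
After $O(\log 2s)$ steps we add a little Gaussian noise to the iterate. This
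hides enough of its dependence on the data that the same tasks can be used again.

The results are as follows.
\begin{enumerate}
\item We identify an effective noise variance $\tau=\tau(m,s,\sigma)$ and prove
geometric convergence to subspace error $\sqrt{d\tau(\lambda+\tau)/T}/\lambda$
(Theorem~\ref{thm:B}). At $\sigma\asymp1$ this is \eqref{known} with no logarithm,
for every $m\ge1$. For small $\sigma$ it can be much smaller.
\item We reduce the Frobenius error of \cite{ZLZ} from $\sigma\sqrt{dT/m}$ to
$\sigma\sqrt{s(d+T)/(m-s)}$, for every $m\ge s+2$ (Theorem~\ref{thm:Theta}).
\item We prove a matching lower bound for the subspace error, and a nearly
matching one for the number of tasks (Theorem~\ref{thm:low}).
\end{enumerate}
The algorithm is not \texttt{Meta-SP} itself. Our proofs also use Gaussian designs
in an essential way, whereas \cite{ZLZ,Niu,CCK} allow other designs.

Several ingredients are borrowed. Refitting followed by a gradient step appears in
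\cite{Collins,NV}, and discarding ill-conditioned tasks in \cite{TJNO}. Products
of two replicas are used in \cite{Kong,Niu}, truncated moments in \cite{NV,CCK},
and preconditioning in \cite{TMC}. Adding noise so that data can be reused comes
from adaptive data analysis \cite{Dwork,RZ}; Hardt \cite{Hardt} perturbs iterates
for the different purpose of keeping them incoherent. Lower bounds with random
task coefficients are developed in \cite{Niu,CCK}.

\subsection*{Organization of the Paper}

Section~\ref{sec:setup} fixes the assumptions and defines $\tau$.
Section~\ref{sec:method} presents the algorithm and the theorems, and
Section~\ref{sec:end} lists open questions. The proofs are in the appendix. We
report no experiments.

\subsection*{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_\F$ for
the Frobenius norm. For random variables, $\|\cdot\|_j$ is the $L^j$ norm, and
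$\|\cdot\|_{\psi_2}$, $\|\cdot\|_{\psi_1}$ are the sub-Gaussian and
sub-exponential norms. The relation $|A|\preceq M$ means $-M\preceq A\preceq M$.
The matrix $A_r$ is the best rank-$r$ approximation of $A$, and $A_r^\dagger$ is
its pseudoinverse. Put $\clip(y;R)=y\min\{1,R/\|y\|\}$, $P^*=B^{*\top}B^*$ and
$\sin\angle(B,B^*)=\|B^\top B-P^*\|$. The letters $C,c$ denote positive absolute
constants that may change from line to line.

\section{Problem setup and main assumptions}\label{sec:setup}

\subsection{The statistical model}

Let $1\le s<d$ and $\Sigma=\Theta^{*\top}\Theta^*/T$.

\begin{assumption}\label{A1}
The entries of all $X_t$ and $\varepsilon_t$ are independent, with laws $\N(0,1)$
and $\N(0,\sigma^2)$ respectively, where $\sigma\ge0$.
\end{assumption}

\begin{assumption}[Task diversity]\label{A2}
We have $\|\theta_t^*\|\le1$ for all $t$, and $\Sigma\succeq\lambda P^*$ with
$\lambda>0$.
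\end{assumption}

The parameters $s,\lambda,\sigma$ are known, and $\lambda$ corresponds to $L_s$ in
\cite{ZLZ}. Set $\mu=1/(s\lambda)\ge1$. We call the tasks well spread if
$\mu=O(1)$. The effective noise variance $\tau$ is defined by
\begin{equation}\label{tau}
 p=\max\{|m-s|,\lceil\sigma s\rceil,1\},\qquad
 \tau=\frac{\sigma^2}{m}+
 \begin{cases}\sigma^2/p,&m>s,\\ p/(sm),&m\le s.\end{cases}
\end{equation}
It should be compared with $\tau_0=(1+\sigma^2)/m$, the noise variance per
coordinate of the moment statistic $X_t^\top y_t/m$.

\subsection{Restricted Isometry Property}\label{sec:rip}

The analysis in \cite{ZLZ} uses the least $\delta_r$ such that
\[
 \Big|\frac1m\sum_t\|X_t\theta_t\|^2-\|\Theta\|_\F^2\Big|\le\delta_r\|\Theta\|_\F^2
 \quad\text{whenever }\operatorname{rank}\Theta\le r .
\]
If $m<d$, then $\delta_r\ge1$ for every design: take $0\ne\theta_1\in\ker X_1$ and
all other rows zero. The interval of step sizes in the main theorem of \cite{ZLZ}
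is then empty. The concentration argument given there for $m\gtrsim s\log s$
applies to one fixed subspace, not to all subspaces at once. Our analysis will
only need estimates at a fixed subspace.

\section{Our method}\label{sec:method}

\subsection{The \texttt{Dithered Subspace Pursuit} (\our) Algorithm}

Fix a number of sweeps $K\ge1$ and a confidence level $\delta\in(0,1/2)$, and put
\begin{equation}\label{rho}
 D=d+\log(K/\delta),\qquad \Lambda=\log(2sK/\delta),\qquad
 \rho=\frac1\lambda\sqrt{\frac{D\,\tau(\lambda+\tau)}{T}} .
\end{equation}
Let $C_0,C_1,C_2,C_3$ be sufficiently large absolute constants, chosen in this
order. The algorithm has four subroutines.

\begin{enumerate}
\item \textbf{Task Fit.} The input is a sample $(X,y)$ with $m$ rows, a subspace
with orthonormal basis $\bar U\in\R^{d\times s}$ and projector $P$, a rank $r$,
and a level $\bar\tau$. Put $q=m-r$ and $A=X\bar U$. Retain the sample if
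\begin{equation}\label{screen}
 \|A_r^\dagger\|\le C_0\sqrt m/q,\qquad
 \|A_r^\dagger\|_\F^2\le C_0s/q,\qquad
 \|A-A_r\|\le C_0q/\sqrt s,
\end{equation}
and return
\[
 \hat g=\frac sr\,\bar UA_r^\dagger y,\qquad
 \hat b=\frac1q(I-P)X^\top\clip\big(y-A_rA_r^\dagger y;\ C_1q\sqrt{\bar\tau}\big).
\]
Otherwise discard it and return $\hat g=\hat b=0$.

\item \textbf{Pilot.} From a set $\cI_0$ of $\lfloor T/2\rfloor$ tasks, compute a
symmetric matrix $M$ in one of two ways.

\emph{Moment pilot.} With $\tilde y_t=\clip(y_t;C_1m\sqrt{\tau_0})$, let
\[
 M=\frac1{m(m+1)|\cI_0|}\sum_{t\in\cI_0}
 \big(X_t^\top\tilde y_t\tilde y_t^\top X_t-\|\tilde y_t\|^2I\big).
\]

\emph{Thresholding pilot} (for $m\ge4s$). Let $J\ge0$ be least with
$4^J\lambda\ge1$, and start from any $s$-dimensional subspace. For
$i=J,\dots,0$, draw $n_i=\lfloor2^{-i-2}T\rfloor$ unused tasks uniformly from
$\cI_0$. Apply Task Fit to two disjoint sets of $\lfloor m/2\rfloor$ rows of each
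task, with $r=s$ and $\bar\tau=1/(\lfloor m/2\rfloor-s)$. Let $z_t,z_t'$ be the
two values of $\hat g+\hat b$, and set
$M=\frac1{2n_i}\sum_t(z_tz_t'^\top+z_t'z_t^\top)$. Replace the subspace by the
eigenspace of the $s$ largest eigenvalues of $M$. Return the last $M$.

In both cases, let $V\in\R^{d\times s}$ hold orthonormal eigenvectors for the $s$
largest eigenvalues of $M$, and let $\hXi=V^\top MV$.

\item \textbf{Gradient Step at radius $x$.} Take a batch of
\[
 n(x)=\big\lceil C_2\{T\rho^2/x^2+(D/p+\Lambda)/\lambda\}\big\rceil
\]
tasks. Apply Task Fit to each, with the column space of the current
$U\in\R^{d\times s}$, $r=m-p$ and $\bar\tau=\tau+x^2/p$. Update
\[
 U\leftarrow U+(I-UV^\top)\,G\,V\hXi^{-1},\qquad
 G=\frac1{n(x)}\sum_t\hat b_t\hat g_t^\top .
\]

\item \textbf{Dither at radius $x$.} With a new standard Gaussian
$N\in\R^{d\times s}$, update
\[
 U\leftarrow U+\frac{x\sqrt\lambda}{9\sqrt D}\,(I-VV^\top)N\hXi^{-1/2}.
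\]
\end{enumerate}

\noindent\textbf{Algorithm \our.} Let $x_0=\frac1{20}\sqrt{p/m}$ and
$L=\lceil\log_2(18\sqrt s)\rceil$.
\begin{enumerate}
\item[(a)] Draw $\cI_0$ uniformly. Use the thresholding pilot if $m\ge4s$ and
$\tau<\tau_0/100$, and the moment pilot otherwise. Set $U=V$. If
$\tau\ge\tau_0/100$, go to (c).
\item[(b)] For each sweep $k=0,\dots,K-1$, set $x=2^{-k}x_0$, and dither if
$k\ge1$. Then repeat the following $L$ times. If $x<C_3\rho$, go to (c).
Otherwise draw a batch uniformly from the tasks outside $\cI_0$ not yet used in
this sweep, take a gradient step, and halve $x$.
\item[(c)] Output $\widehat B$, whose rows are an orthonormal basis of the column
space of $U$.
\end{enumerate}
The pilot runs in polynomial time, and each sweep costs $O(Tmds)$ operations.

\subsection{Theoretical analysis of \our}

\begin{theorem}\label{thm:B}
Let Assumptions \ref{A1} and \ref{A2} hold, with any $m\ge1$ and $\sigma\ge0$.
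Suppose that $\rho\le c$ and
\begin{equation}\label{burn}
 T\ge C\mu s\Big\{\frac Dp\big(\log(2s)+\mu\one\{m<4s\}\big)+\Lambda\log(2s)\Big\}.
\end{equation}
Then, with probability at least $1-\delta$,
\[
 \sin\angle(\widehat B,B^*)\le
 \frac{\|\Theta^*(I-\widehat B^\top\widehat B)\|}{\sqrt{T\lambda}}
 \le2^{-K}+C\rho .
\]
\end{theorem}

If $\rho>c$, the bound on the sine is trivial. To estimate $\Theta^*$, split the
tasks at random into two halves and run \our{} on each, with $\lambda/2$ in place
of $\lambda$. Fit every task by least squares on the subspace learned from the
other half, and call the result $\widehat\Theta$.

\begin{theorem}\label{thm:Theta}
Let $m\ge s+2$, and assume the conditions of Theorem~\ref{thm:B} with suitable
absolute constants. There is an event $\Omega$ of probability at least
$1-3\delta$ such that
\[
 \E\big[\|\widehat\Theta-\Theta^*\|_\F^2\one_\Omega\big]\le
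 C\Big(4^{-K}sT+\frac{\sigma^2s\,(T+D)}{m-s}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:low}
Let Assumption~\ref{A1} hold, with $d\ge2s$ and $\lambda\le c/s$. Let
$\widehat B$ be any estimator.
\begin{enumerate}
\item[(i)] Suppose $T\ge Cs$. If $s-4\le m\le s$, suppose also $\sigma\ge1/s$.
Then for some $\Theta^*$ satisfying Assumption~\ref{A2}, with probability at least
$1/4$,
\[
 \sin\angle(\widehat B,B^*)\ge
 c\min\Big\{1,\frac1\lambda\sqrt{\frac{d\,\tau(\lambda+\tau)}T}\Big\}.
\]
\item[(ii)] Suppose $\sigma=0$, $m>s$, $T\lambda\ge1$ and $T(m-s)<\mu sd/10$. Then
for some $\Theta^*$ satisfying Assumption~\ref{A2},
$\sin\angle(\widehat B,B^*)>0$ almost surely.
\end{enumerate}
\end{theorem}

These theorems are proved in Appendices \ref{app:B}, \ref{app:Theta} and
\ref{app:low}.

\subsubsection{Remarks on the Main Theoretical Results}

Fix $\delta=1/10$. Accuracy $\epsilon$ takes $K\asymp\log(1/\epsilon)$ sweeps, so
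$D\asymp d$ unless $\epsilon$ is doubly exponentially small in $d$. With this
proviso, Theorems \ref{thm:B} and \ref{thm:low}(i) match up to absolute constants
whenever both apply. The rate has the form of the matrix denoising rate of
\cite{CZ} at noise variance $\tau$. By \eqref{tau}, the order of $\tau$ is as
follows.
\begin{center}
\begin{tabular}{|l|l|}\hline
Regime&Order of $\tau$\\\hline
$m\ge2s$ or $\sigma\ge1$&$\sigma^2/m$\\
$s<m\le2s$ and $\sigma s\le m-s$&$\sigma^2/(m-s)$\\
$m\ge s/2$ and $\max\{|m-s|,1\}\le\sigma s\le s$&$\sigma/s$\\
$m<s$ and $\sigma s\le s-m$&$(s-m)/(sm)$\\\hline
\end{tabular}
\end{center}
Thus the rate vanishes with $\sigma$ when $m>s$ and has a positive floor when
$m\le s-5$. In the window $|m-s|\le\sigma s$ it scales as $\sqrt\sigma$ for
well-spread tasks. If $m\ge2s$ and $\sigma^2\le m\lambda$, it is
$\sigma\sqrt{d/(mT\lambda)}$, which improves the bound of \cite{ZLZ} by $\sqrt T$.

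Now let $\sigma=0$ and $m>s$, so that $\rho=0$. For well-spread tasks,
\eqref{burn} becomes
\[
 T(m-s)\gtrsim sD\log(2s),\qquad T\gtrsim s\Lambda\log(2s).
\]
The first inequality implies the second when $m\le d/\Lambda$. Compared with
\eqref{vas}, the number of samples per task drops to $s+1$ and $ds^2$ becomes
$ds\log(2s)$. The accuracy enters only through $\log\log(1/\epsilon)$. By
Theorem~\ref{thm:low}(ii), the first inequality is within a factor $\log(2s)$ of a
necessary condition for identifiability. For $m\ge4s$ its dependence on $\mu$ in
\eqref{burn} also matches, however ill conditioned $\Sigma$ is.

\section{Concluding Remarks}\label{sec:end}

For subspace estimation, each task is worth one observation of its coefficient
vector in noise of variance $\tau$, and \our{} attains the resulting rate in
polynomial time. We have not shown that the factor $\log(2s)$ in \eqref{burn} is
needed, nor the second factor $\mu$ when $m<4s$. The lower bound omits
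$s-4\le m\le s$ with $\sigma<1/s$. Non-Gaussian designs, adaptation to
$(s,\lambda,\sigma)$, and the behavior of unmodified \texttt{Meta-SP} for $m<d$
are also left open.

\appendix
\section{Proofs}

We drop the star from $\theta_t^*$ and fix $c_0=10^{-5}$.

\subsection{Proof of Theorem \ref{thm:B}}\label{app:B}

We use four known facts.

\smallskip\noindent\textbf{(F1)} Let $Y_t$ be independent and $z\ge1$. Each of
\[
 C\Big(z\sum_t\|Y_t\|_{\psi_2}^2\Big)^{1/2}\quad\text{and}\quad
 C\Big(z\sum_t\|Y_t\|_4^2\Big)^{1/2}+Cz\max_t\|Y_t\|_{\psi_1}
\]
bounds $|\sum_t(Y_t-\E Y_t)|$ with probability at least $1-2e^{-z}$. The first is
Hoeffding's inequality. The second is the moment form of Bernstein's inequality,
since $\E|Y|^k\le\|Y\|_4^2\|Y\|_{2k-4}^{k-2}$ for $k\ge3$. For $D'\ge d$, taking
$z=CD'$ and a union bound over $1/4$-nets \cite[Section 4.4]{Ver} turns such bounds
on bilinear forms into spectral norm bounds that fail with probability at most
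$e^{-21D'}$.

\smallskip\noindent\textbf{(F2)} Write
$\Sigma_\cI=|\cI|^{-1}\sum_{t\in\cI}\theta_t\theta_t^\top$. Call $\cI$
\emph{$\lambda'$-representative} if
$|\Sigma_\cI-\Sigma|\preceq c_0(\Sigma+\lambda'P^*)$. For $0<\lambda'\le4$, a
uniform set of $n$ tasks fails this with probability at most $2se^{-cn\lambda'}$.
This is the matrix Chernoff bound without replacement \cite[Theorem 2.2]{Tr11},
applied to $\theta_t\theta_t^\top+\lambda'P^*$ after whitening on the range of
$P^*$. For $\lambda'=\lambda$ the property implies
$|\Sigma_\cI-\Sigma|\preceq2c_0\Sigma$.

\smallskip\noindent\textbf{(F3)} \cite[Theorem 6.2]{Tr12} Let $Y_t$ be independent
centered symmetric $s\times s$ matrices with
$|\E Y_t^k|\preceq\frac{k!}2R^{k-2}Q_t$ for all $k\ge2$. Then
\[
 \PP\Big(\Big\|\sum_tY_t\Big\|\ge z\Big)\le
 2s\exp\Big(-\frac{z^2/2}{\|\sum_tQ_t\|+Rz}\Big).
\]

\noindent\textbf{(F4)} A standard Gaussian $m\times r$ matrix with $q=m-r\ge1$
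satisfies $\PP\{\sigma_{\min}\le z(q+1)/(e\sqrt m)\}\le z^{q+1}$; see \cite{CD} and
\cite[Proposition A.3]{HMT}. For $r=1$ this follows from the elementary bound
$\PP(\chi_k^2\le zk)\le(ez)^{k/2}$. A standard Gaussian $n\times n$ matrix
satisfies $\PP(\sigma_{n+1-l}>Czl/\sqrt n)\le e^{-czl}$ for $z>1$ and
$1\le l\le n$ \cite{Wei}.

\smallskip
The first lemma describes one task at a fixed subspace.

\begin{lemma}\label{lem:task}
Apply Task Fit to a task with $\|\theta\|\le1$ and a fixed subspace. Put
\[
 b=(I-P)\theta,\qquad\nu^2=\|b\|^2+\sigma^2,\qquad
 \tau_\theta=\nu^2/q+(q/s^2)\one\{r<s\}.
\]
Assume $q\ge1$, $s/2\le r\le s$ and $\tau_\theta\le5\bar\tau\le10/m$. If $r<s$,
assume also $s-r\le2q\le2s$. Then the task is discarded with probability at most
$c_0e^{-q}$. Conditionally on any singular values of $A$ that satisfy
\eqref{screen}, for every unit vector $v$:
\begin{enumerate}
\item[(i)] $\E\hat g=P\theta$, and $\langle v,\hat g-P\theta\rangle$ has $L^8$ norm
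at most $C\sqrt{\tau_\theta}$ and $\psi_2$ norm at most $C/\sqrt q$;
\item[(ii)] $\langle v,\hat b-b\rangle$ has $L^8$ norm at most
$C\sqrt{\tau_\theta}$ and $\psi_2$ norm at most $C\sqrt{\bar\tau}$;
\item[(iii)] $\E\hat b=\beta'b$ and $\E\hat b\hat g^\top=\beta\,b(P\theta)^\top$
for some $\beta,\beta'\in[1-2c_0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Discarding.} Let $A'$ consist of the first $r$ columns of $A$. By
interlacing, both norms of $A_r^\dagger$ are at most those of $A'^\dagger$. So
(F4) handles the first condition in \eqref{screen}. If $q\ge r$ it also handles
the second, because $rm/q^2\le2s/q$.

Let $q<r$ and let $w\sim\N(0,I_m)$ be independent of $A$. Then $\|A'^\dagger w\|^2$
is distributed as a ratio $\chi_r^2/\chi_{q+1}^2$ of independent variables. Given
$A'$, it exceeds $\|A'^\dagger\|_\F^2/2$ with probability at least $1/12$, by the
Paley--Zygmund inequality. Hence
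\[
 \PP(\|A'^\dagger\|_\F^2>C_0r/q)\le
 12\,\E\Big(\frac{2e\chi_r^2}{C_0r}\Big)^{(q+1)/2}\le12(C/C_0)^{(q+1)/2}.
\]
The third condition is automatic if $r=s$. Otherwise embed $A$ in a square
Gaussian matrix of size $n=\max\{m,s\}$, and use (F4) with $l=n-r\in[q,2q]$. For
large $C_0$ the three failure probabilities sum to at most $c_0e^{-q}$.

\emph{Part (i).} Put $a=\bar U^\top\theta$, so that $y=Aa+w$, where now
$w=Xb+\varepsilon\sim\N(0,\nu^2I)$ is independent of $A$. Given the singular
values, $\Pi=A_r^\dagger A$ is a uniformly random rank-$r$ projector, and
\[
 \hat g-P\theta=\tfrac sr\bar U\big[(\Pi-\tfrac rsI)a+A_r^\dagger w\big].
\]
Both terms are centered. The vector $A_r^\dagger w$ is rotation invariant in
$\R^s$, so its marginals have $L^8$ norm at most
$C\nu\|A_r^\dagger\|_\F/\sqrt s\le C\nu/\sqrt q$. Their $\psi_2$ norm is at most
$C\nu\sqrt m/q\le C/\sqrt q$, since $\nu^2\le10q/m$.

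The first term vanishes unless $k=s-r\ge1$. For a unit $u\in\R^s$, the variable
$Y=\|(I-\Pi)u\|^2$ can be written as $\chi_k^2/\chi_s^2$, with $Y$ independent of
the denominator. Since $(Y-k/s)\chi_s^2=(\chi_k^2-k)-\frac ks(\chi_s^2-s)$ and
$\|\chi_s^2\|_j\ge s$,
\begin{equation}\label{beta}
 \|Y-k/s\|_j\le C\min\{(\sqrt{jk}+j)/s,\,1\}\le C\sqrt{j/s}\qquad(j\ge1).
\end{equation}
By polarization, the marginals of $(\Pi-\frac rsI)a$ have $L^8$ norm at most
$C\sqrt q/s$ and $\psi_2$ norm at most $C/\sqrt s\le C/\sqrt q$.

\emph{Part (ii).} Let $Q\in\R^{m\times q}$ be an orthonormal basis of the
orthogonal complement of the range of $A_r$. Then $Q^\top y=\ell+\nu h$, where
$\ell=Q^\top Aa$ and $h\sim\N(0,I_q)$ is independent of $A$. We have
$\|\ell\|\le\|A-A_r\|\,\|(I-\Pi)a\|$. So \eqref{screen} and \eqref{beta} give
\begin{equation}\label{res}
 \big\|\,\|\ell\|+\nu\|h\|\,\big\|_j\le Cq\sqrt{\tau_\theta}\qquad(1\le j\le8q).
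\end{equation}
By Markov's inequality with $j=q$, clipping occurs with probability at most
$c_0e^{-q}$ if $C_1$ is large.

Write the clipped vector as $\tilde y=\omega(\ell+\nu h)$ with $\omega\in[0,1]$. We
may assume $Pv=0$. Gaussian regression gives
$Q^\top Xv=\langle v,b\rangle h/\nu+\varrho h'$, where $0\le\varrho\le1$ and $h'$
is an independent standard Gaussian vector. (If $\nu=0$, omit the first term.) Thus
\[
 \langle v,\hat b-b\rangle=\frac{\langle v,b\rangle}\nu Z
 +\frac\varrho q\langle h',\tilde y\rangle,\qquad
 Z=\frac{\langle h,\tilde y\rangle}q-\nu .
\]
The last term of the sum satisfies both claimed bounds, by \eqref{res} and
$\|\tilde y\|\le C_1q\sqrt{\bar\tau}$. Also $|\langle v,b\rangle|\le\nu$, so it
remains to treat $Z$.

Put $Z_0=\langle h,\ell\rangle/q+\nu(\|h\|^2/q-1)$. Then
$Z=\omega Z_0-(1-\omega)\nu$. For $j\le8q$, \eqref{res} therefore yields
\[
 \|Z\|_j\le\|Z_0\|_j+\nu e^{-q/j}\le C\sqrt{j\tau_\theta}.
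\]
For $j>8q$, the bound $|Z|\le C_1\sqrt{\bar\tau}\|h\|+\nu$ yields
$\|Z\|_j\le C\sqrt{j\bar\tau}$.

\emph{Part (iii).} Given $A$, the vectors $\hat b$ and $\hat g$ depend on the
projections of $[X(I-P),\varepsilon]$ onto the range of $Q$ and onto its
complement. They are therefore conditionally independent. Gaussian integration by
parts gives $\E[\hat b\mid A]=\beta(A)b$, where $q\beta(A)$ is the conditional mean
of the divergence of the clipping map at $\ell+\nu h$. The Jacobian of this map is
the identity where no clipping occurs, and always has eigenvalues in $[0,1]$. So
$0\le\beta(A)\le1$ and $\beta'=\E\beta(A)\ge1-c_0$.

Next, $\E[\hat g\mid A]=\frac sr\bar U\Pi a$, and we may assume $a\ne0$. Replace
$A$ by $AO$ with $O=2aa^\top/\|a\|^2-I$. This preserves the conditional law of $A$
and the value of $\beta(A)$, and it maps $\Pi a$ to $O\Pi a$. Hence
$\frac sr\E[\beta(A)\Pi a]=\beta a$, where
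$\beta=\frac sr\E[\beta(A)\|\Pi a\|^2]/\|a\|^2\in[1-2c_0,1]$.
\end{proof}

\begin{lemma}\label{lem:drop}
Let $\phi_1,\dots,\phi_n$ have dimension at most $d$, with $\|\phi_t\|^2\le R$ and
$\frac1n\sum_t\phi_t\phi_t^\top\preceq2I$. Discard each index independently with
probability at most $c_0e^{-q}$. If $D'\ge d$ and $nq\ge CRD'$, then
$\|\frac1n\sum_{t\ \mathrm{discarded}}\phi_t\phi_t^\top\|\le5c_0$ with probability
at least $1-e^{-21D'}$.
\end{lemma}

\begin{proof}
For a unit $v$ let $\varphi_t=\langle\phi_t,v\rangle^2/R\in[0,1]$. Convexity gives
$e^{q\varphi_t}-1\le e^q\varphi_t$, so
\[
 \E\exp\Big(q\sum_{t\ \mathrm{discarded}}\varphi_t\Big)\le
 \exp\Big(c_0\sum_t\varphi_t\Big).
\]
The quadratic form at $v$ is thus at most $2c_0+Rz/(nq)$ with probability at least
$1-e^{-z}$. Take $z=24D'$ and use a $1/4$-net.
\end{proof}

The next two lemmas concern the pilot. Call $M$ \emph{$\eta$-accurate} if $M=S+H$
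with $|S-\Sigma|\preceq\Sigma/100$ and $|H|\preceq\eta(\Sigma+\lambda I)$.

\begin{lemma}\label{lem:det}
Let $M$ be $\eta$-accurate with $\eta\le10^{-3}$. Then
\[
 \|\Sigma^{1/2}(I-VV^\top)\|\le3\eta\sqrt\lambda,\qquad
 \hXi\succeq\tfrac\lambda2I,\qquad|V^\top\Sigma V-\hXi|\preceq\hXi/50 .
\]
\end{lemma}

\begin{proof}
The matrix $S$ vanishes on $\ker P^*$. So the $(s+1)$-st eigenvalue of $M$ is at
most $\eta\lambda$. Also $M\succeq-\eta\lambda I$. The remaining eigenvectors
$V_\perp$ therefore satisfy $MV_\perp=V_\perp\Delta$ with
$\|\Delta\|\le\eta\lambda$. Put $\Xi=B^*\Sigma B^{*\top}\succeq\lambda I$. Then
\[
 (\Xi^{-1/2}B^*MB^{*\top}\Xi^{-1/2})\,\Xi^{1/2}B^*V_\perp
 =\Xi^{-1/2}B^*V_\perp\Delta-\Xi^{-1/2}B^*H(I-P^*)V_\perp .
\]
The matrix in parentheses is at least $0.98I$. The right side has norm at most
$(1+\sqrt2)\eta\sqrt\lambda$. This proves the first claim, which implies
$\|B^*V_\perp\|\le3\eta$ and $V^\top\Sigma V\succeq(1-9\eta^2)\lambda I$.
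Consequently $|\hXi-V^\top\Sigma V|\preceq(0.01+3\eta)V^\top\Sigma V$, and the
other claims follow.
\end{proof}

\begin{lemma}\label{lem:pilot}
Under the conditions of Theorem~\ref{thm:B}, each of the following holds with
probability at least $1-\delta/2$.
\begin{enumerate}
\item[(i)] If $\rho_0:=\lambda^{-1}\sqrt{D\tau_0(\lambda+\tau_0)/T}\le1$, the moment
pilot is $C\rho_0$-accurate.
\item[(ii)] If $m\ge4s$ and $\sigma\le1$, the thresholding pilot is
$10^{-3}$-accurate.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $n=|\cI_0|$. By (F2) we may assume that $\cI_0$ is $\lambda$-representative.
Put $\nu_t^2=\|\theta_t\|^2+\sigma^2$; tasks with $\nu_t=0$ contribute nothing. Write
$\|y_t\|^2=m\nu_t^2\chi_t$ and $\tilde y_t=\omega_ty_t$, so that
$m\chi_t\sim\chi_m^2$. Given $y_t$,
\[
 \frac1mX_t^\top\tilde y_t=\omega_t\chi_t\theta_t+g_t,\qquad
 g_t\sim\N\Big(0,\frac{\|\tilde y_t\|^2}{m^2}
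 \Big(I-\frac{\theta_t\theta_t^\top}{\nu_t^2}\Big)\Big).
\]
The conditional mean of $M$ given all responses is therefore
\[
 S=\frac m{(m+1)n}\sum_t\gamma_t\theta_t\theta_t^\top,\qquad
 \gamma_t=\omega_t^2\chi_t(\chi_t-1/m).
\]
Clipping requires $\chi_t>C_1^2$. So $|\E\gamma_t-(1+1/m)|\le c_0$ for large $C_1$.

Both $|\gamma_t|$ and $(\omega_t\chi_t)^2$ are at most
$\bar\gamma_t=\omega_t^2\chi_t(\chi_t+1)$. Clipping and $\|\theta_t\|\le1$ give
$\omega_t^2\chi_t\|\theta_t\|^2\le C_1^2$, whence
\[
 \|\theta_t\|^{2k-2}\,\E\bar\gamma_t^k\le C_1^{2k-2}\E(\chi_t+1)^{k+1}\le k!\,C^k .
\]
With $\phi_t=\Xi^{-1/2}B^*\theta_t$, we can thus apply (F3) to
$(\gamma_t-\E\gamma_t)\phi_t\phi_t^\top$, with $R=C/\lambda$ and
$Q_t=C\phi_t\phi_t^\top/\lambda$. The same applies with $(\omega_t\chi_t)^2$, whose
mean is at most $3$, in place of $\gamma_t$. Since $n\lambda\ge C\Lambda$, with
probability at least $1-\delta/8$,
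\[
 |S-\Sigma|\preceq\Sigma/100,\qquad
 \frac1n\sum_t(\omega_t\chi_t)^2\theta_t\theta_t^\top\preceq4\Sigma .
\]
Condition on such responses, and fix $v$ with $v^\top(\Sigma+\lambda I)v=1$. Then
\[
 v^\top(M-S)v=\frac m{(m+1)n}\sum_t\Big(2\omega_t\chi_t\langle\theta_t,v\rangle
 \langle g_t,v\rangle+\langle g_t,v\rangle^2-\E\langle g_t,v\rangle^2\Big).
\]
Each $\langle g_t,v\rangle$ has variance at most $C\tau_0/\lambda$. By (F1),
uniformly in $v$, the absolute value of this expression is at most
\[
 C\Big(\sqrt{\frac{D\tau_0}{n\lambda}}+\frac{\tau_0}\lambda\sqrt{\frac Dn}
 +\frac{D\tau_0}{n\lambda}\Big)\le C\rho_0 .
\]

(ii) Put $\lambda_i=4^i\lambda$, $D_i=2^iD$ and $\Gamma_i=\Sigma+\lambda_iI$. By
\eqref{burn}, $n_i\ge2^{-i-3}T$, so $D_i/(n_i\lambda_i)\le8D/(T\lambda)$. By (F2),
batch $i$ is $\lambda_i$-representative for every $i$, except with probability
$\sum_i2se^{-c2^iT\lambda}\le\delta/4$. Fix such batches.

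We show by downward induction that the projector $P$ entering round $i$ satisfies
$\|\Sigma^{1/2}(I-P)\|^2\le\lambda_i$. This holds for $i=J$ because $\|\Sigma\|\le1$.
Assume it for $i$. Lemma~\ref{lem:task} applies to each half of each task, with
$q\ge m/5$. The batch satisfies
\[
 \frac1{n_i}\sum_tb_tb_t^\top\preceq2\lambda_iI,\qquad
 \frac1{n_i}\sum_t(\|b_t\|^2+\sigma^2)^2\le4s\lambda_i+2\sigma^4,
\]
where the second bound uses $\|b_t\|\le1$ and the fact that the $b_t$ span at most
$s$ dimensions.

Fix $v$ with $v^\top\Gamma_iv=1$, and condition on all singular values. The mean of
$v^\top Mv$ is within $20c_0$ of $v^\top\Sigma v$. Indeed, sampling the batch costs
$c_0$. Discarding costs $10c_0$, by Lemma~\ref{lem:drop} applied to both halves with
$\phi_t=\Gamma_i^{-1/2}\theta_t$ and $D'=D_i$. The bias $(1-\beta')b_t$ of each
replica costs at most $9c_0$.

The centered variables $\langle v,z_t-\E z_t\rangle$ and
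$\langle v,z_t'-\E z_t'\rangle$ are independent. They have $\psi_2$ norm at most
$C/\sqrt{m\lambda_i}$ and $L^4$ norm at most
$C\sqrt{(\|b_t\|^2+\sigma^2)/(m\lambda_i)}$. By (F1), uniformly in $v$, the deviation
of $v^\top Mv$ from its mean is at most
\[
 C\Big(\sqrt{\frac{D_i}{n_im\lambda_i}}
 +\frac{\sqrt{D_i(s\lambda_i+\sigma^4)/n_i}}{m\lambda_i}
 +\frac{D_i}{n_im\lambda_i}\Big)
 \le C\Big(\sqrt{\frac D{Tm\lambda}}+\rho\Big)\le c_0 .
\]
Here we used $\sigma^2/m\le\tau$, $p\le m$, \eqref{burn} and $\rho\le c$. Thus
$|M-\Sigma|\preceq10^{-3}\Gamma_i$, except with probability $3e^{-21D_i}$.

In particular, the $(s+1)$-st eigenvalue of $M$ is at most $10^{-3}\lambda_i$. Every
unit vector $u$ orthogonal to the new subspace therefore has
$u^\top\Sigma u\le3\cdot10^{-3}\lambda_i\le\lambda_i/4$. This completes the
induction. Round $i=0$ gives the claim with $S=\Sigma$.
\end{proof}

Now fix a pilot as in Lemma~\ref{lem:det}. All iterates satisfy $V^\top U=I_s$. Let
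$U^\circ=B^{*\top}(V^\top B^{*\top})^{-1}$ be the basis of the true subspace with
this property. Define
\[
 F=(U^\circ-U)\hXi^{1/2},\qquad\err(U)=\|F\|/\sqrt\lambda,\qquad
 \alpha_t=\hXi^{-1/2}V^\top\theta_t .
\]
Then $\|\alpha_t\|^2\le2/\lambda$. The average of $\alpha_t\alpha_t^\top$ over any
$\lambda$-representative set, including the set of all tasks, is within $1/40$ of
$I$. If $P$ projects onto the columns of $U$ and $b_t=(I-P)\theta_t$, then
\begin{equation}\label{chart}
 (I-UV^\top)b_t=(I-UV^\top)\theta_t=F\alpha_t,\qquad b_t=(I-P)F\alpha_t .
\end{equation}
Averaging the outer products of these vectors gives
\begin{equation}\label{conv}
 \err(V)\le4\eta,\qquad\|\Sigma^{1/2}(I-P)\|\le2\sqrt\lambda\,\err(U).
\end{equation}

\begin{lemma}\label{lem:step}
Let $\tau<\tau_0/100$ and $0<x\le x_0$. Fix $U$ with $V^\top U=I_s$ and
$\err(U)\le x$, and a $\lambda$-representative batch of size $n=n(x)$ outside
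$\cI_0$. With probability at least $1-e^{-20D}$, the gradient step returns $U^+$ with
$\err(U^+)\le x/2$.
\end{lemma}

\begin{proof}
We first check the hypotheses of Lemma~\ref{lem:task}, with $q=p$. The assumption on
$\tau$ gives $\sigma^2<1/99$ and $\tau<1/(99m)$. By \eqref{tau}, $0\le s-r\le2p$. If
$m\le s$, then $p<s/99$ and $\sigma^2/p\le p/s^2\le\tau$. If $m>s$ and $r<s$, then
$p=\lceil\sigma s\rceil\ge2$, so $p\le2\sigma s\le s/4$ and $p/s^2\le4\tau$. In all
cases
\begin{equation}\label{fine}
 m>r\ge s/2,\qquad p\le m,\qquad\sigma^2/p\le\tau,\qquad\bar\tau\le2/m .
\end{equation}
By \eqref{chart}, $\|b_t\|^2\le2x^2$ and
$\frac1n\sum_tb_tb_t^\top\preceq2\lambda x^2I$. Hence
$\tau_{\theta_t}\le5\tau+\|b_t\|^2/p\le5\bar\tau$, and the lemma applies. Since
$sx^2\le p$, we also have
\begin{equation}\label{var}
 \frac1n\sum_t\tau_{\theta_t}^2\le C(\tau^2+s\lambda x^4/p^2)\le
 C(\tau^2+\lambda\bar\tau).
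\end{equation}

Condition on all singular values, and put $\beta_t=0$ for discarded tasks. The new
error matrix is $F^+=F-(I-UV^\top)GV\hXi^{-1/2}$. By Lemma~\ref{lem:task}(iii) and
\eqref{chart},
\[
 \E F^+=F\Big(I-\frac1n\sum_t\beta_t\alpha_t\alpha_t^\top\Big)
 +\frac1n\sum_t\beta_tF\alpha_tb_t^\top V\hXi^{-1/2}.
\]
Since $np\lambda\ge C_2D$, Lemma~\ref{lem:drop} applies to the $\alpha_t$. On its
event the matrix in parentheses has norm at most $1/10$. The second term has norm at
most $2x^2\sqrt\lambda$. As $x\le1/20$, we get $\|\E F^+\|\le x\sqrt\lambda/5$.

For the fluctuation, fix unit vectors $u\in\R^d$ and $v_0\in\R^s$, and let
$v=V\hXi^{-1/2}v_0$, so that $\|v\|^2\le2/\lambda$. For retained tasks put
$\xi_t=\langle u,\hat b_t-b_t\rangle$ and
$\xi_t'=\langle v,\hat g_t-P\theta_t\rangle$. Up to a deterministic term,
\[
 u^\top\hat b_t\hat g_t^\top v=\xi_t\langle P\theta_t,v\rangle
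 +\langle u,b_t\rangle\xi_t'+\xi_t\xi_t' .
\]
We have $\sum_t\langle P\theta_t,v\rangle^2\le Cn$ and
$\sum_t\langle u,b_t\rangle^2\le2n\lambda x^2$. So the squared $\psi_2$ norms of the
first two terms sum to at most $Cn\bar\tau$. The third term has $L^4$ norm at most
$C\tau_{\theta_t}/\sqrt\lambda$ and $\psi_1$ norm at most
$C\sqrt{\bar\tau/(p\lambda)}$. By (F1), \eqref{var} and $D\le np\lambda$,
\[
 \frac{\|(G-\E G)V\hXi^{-1/2}\|}{\sqrt\lambda}
 \le C\Big(\sqrt{\frac{D\bar\tau}{n\lambda}}+\frac\tau\lambda\sqrt{\frac Dn}\Big)
 \le C\Big(\rho\sqrt{\frac Tn}+x\sqrt{\frac D{np\lambda}}\Big)
 \le\frac{Cx}{\sqrt{C_2}},
\]
with $C$ independent of $C_2$. Finally,
$\|U-V\|\le\sqrt2(\err(U)+\err(V))\le1$, so $\|I-UV^\top\|\le3$. For large $C_2$ we
obtain $\|F^+-\E F^+\|\le x\sqrt\lambda/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:B}}]
The first inequality follows from $\Sigma\succeq\lambda P^*$. If
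$\tau\ge\tau_0/100$, then $\rho_0\le100\rho$, and the second follows from Lemmas
\ref{lem:pilot}(i) and \ref{lem:det}. Assume from now on that $\tau<\tau_0/100$.

\emph{The pilot.} If $m<4s$, then \eqref{fine} and \eqref{burn} give
$\rho_0^2\le C\mu D/(Tm\lambda)\le c'p/m$, where $c'$ can be made as small as we
like. If $m\ge4s$, then $x_0\ge1/40$. In both cases Lemma~\ref{lem:pilot} and
\eqref{conv} show that, with probability at least $1-\delta/2$,
Lemma~\ref{lem:det} applies and $\err(V)\le x_0$.

\emph{The batches.} The radii used in a sweep are deterministic, decrease
geometrically, and are at least $C_3\rho$. So one sweep uses at most
\[
 2C_2T/C_3^2+2C_2L(D/p+\Lambda)/\lambda\le T/2
\]
tasks, and the algorithm is well defined. Each batch is marginally uniform. By (F2),
all of the at most $KL$ batches are $\lambda$-representative with probability at least
$1-\delta/4$. Condition on the batches and the pilot. The data outside $\cI_0$ keep
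their original law.

\emph{A sweep with an independent start.} Say that a sweep succeeds if
$\err(U)\le x$ when it ends. Its batches are disjoint. Suppose its starting point is
independent of the data and has error at most the starting radius. Then, by
Lemma~\ref{lem:step}, it fails with probability at most $Le^{-20D}$. This covers
sweep $0$.

\emph{Reusing the data.} Consider sweep $k\ge1$. Let $x=2^{-k}x_0$ and
$\varsigma=x\sqrt\lambda/(9\sqrt D)$, and let $\pi$ be the law of
$\varsigma(I-VV^\top)N$. Let $f(F',\mathcal D)\in\{0,1\}$ indicate that the gradient
steps of this sweep fail when started from the error matrix $F'$ on the data
$\mathcal D$. Since $\PP(\|N\|>9\sqrt D)\le e^{-20D}$, the previous paragraph gives
\begin{equation}\label{ref}
 \E\int f(F',\mathcal D)\,\pi(dF')\le(L+1)e^{-20D}.
\end{equation}
If sweep $k-1$ succeeded, its final error matrix $F$ satisfies $V^\top F=0$ and
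\[
 \|F\|_\F\le\sqrt s\cdot2^{1-L}x\sqrt\lambda\le\varsigma\sqrt D .
\]
Given the data and all earlier dithers, the error matrix after dithering has law $\pi$
shifted by $F$. Its density with respect to $\pi$ has second moment
$\exp(\|F\|_\F^2/\varsigma^2)\le e^D$. The Cauchy--Schwarz and Jensen inequalities and
\eqref{ref} now give
\[
 \PP(\text{sweep $k-1$ succeeds and sweep $k$ fails})\le
 \big(e^D(L+1)e^{-20D}\big)^{1/2}\le e^{-8D}.
\]
Hence all sweeps succeed, except with probability $Ke^{-8D}\le\delta/4$. The output
then has $\err(U)\le\max\{C_3\rho,2^{-K}x_0\}$, and \eqref{conv} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:Theta}}\label{app:Theta}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:Theta}}]
Let $\Omega$ be the event that both halves are $\lambda$-representative and both runs
satisfy the conclusion of Theorem~\ref{thm:B}. Condition on such a split and on a
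successful run on one half, with projector $P$. The vectors $b_t=(I-P)\theta_t$ satisfy
\[
 \sum_{t=1}^T\|b_t\|^2\le sT\|\Sigma^{1/2}(I-P)\|^2\le
 C\big(4^{-K}T+sD\tau(1+\tau/\lambda)\big).
\]
For a task in the other half, the inverse Wishart mean gives
\[
 \E\|\hat\theta_t-\theta_t\|^2=\frac{m-1}{m-s-1}\|b_t\|^2+\frac{\sigma^2s}{m-s-1}.
\]
The first fraction is at most $\min\{s+1,2m/(m-s)\}$, and $m\tau=\sigma^2(1+m/p)$. So it
suffices to prove
\[
 (1+m/p)\,D\,(1+\tau/\lambda)\le C(T+D).
\]
If $p\ge m/2$, this follows from $D\tau/\lambda\le T\rho^2\le T$. Otherwise $m<2s$ and
$\sigma<1$, so $\tau\le3/m$. The left side is then at most $CD/(p\lambda)\le CT$ by
\eqref{burn}. Adding the bounds for the two halves proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}\label{app:low}

We need a prior that is both bounded and smooth. Let $\pi_0$ be the density
proportional to $\cos^8(\pi z/2)$ on $[-1,1]$.

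\begin{lemma}\label{lem:hell}
Let $Z$ have independent coordinates, each with law $\pi_0$ or $\N(0,1)$, and let
$\epsilon$ be an independent random sign. The density $q_h$ of $Z+\epsilon h$ satisfies
\[
 \|\sqrt{q_h}-\sqrt{q_{h'}}\|_{L^2}\le C\|h-h'\|\min\{1,\|h\|+\|h'\|\},
\]
with $C$ independent of the dimension.
\end{lemma}

\begin{proof}
Write the density of $Z$ as $f^2=g^4$ with $f,g\ge0$. Its score has independent
centered coordinates with bounded fourth moments. So
$\|\partial_kf\|_{L^2}+\|\partial_kg\|_{L^4}\le C\|k\|$ for every vector $k$. The
squared modulus of the Fourier transform of $f$ is a symmetric product density with
bounded fourth moments. So Plancherel's theorem gives
$\|\partial_h\partial_kf\|_{L^2}\le C\|h\|\|k\|$.

Let $f_\pm=f(\cdot\mp h)$ and $g_\pm=g(\cdot\mp h)$. Where $q_h>0$, the derivative of
$\sqrt{q_h}$ with respect to $h$ in direction $k$ has absolute value
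\[
 \frac{|f_+\partial_kf_+-f_-\partial_kf_-|}{\sqrt{2(f_+^2+f_-^2)}}.
\]
This is at most $|\partial_kf_+|+|\partial_kf_-|$. It is also at most
$|\partial_kf_+-\partial_kf_-|+4|g_+-g_-|\,|\partial_kg_-|$. The $L^2$ norm of the
latter is at most
\[
 2\|\partial_h\partial_kf\|_{L^2}+8\|\partial_hg\|_{L^4}\|\partial_kg\|_{L^4}
 \le C\|h\|\|k\|.
\]
The map $h\mapsto\sqrt{q_h(z)}$ is Lipschitz for each $z$, so we may integrate along
the segment from $h$ to $h'$.
\end{proof}

\begin{lemma}\label{lem:trace}
Let $A$ be a standard Gaussian $m\times(s-1)$ matrix, and put
$\Psi=[A/\sqrt{2s},\ \sigma I_m]$ and $R=\operatorname{tr}(\Psi\Psi^\top)^{-1}$. Under
the conditions of Theorem~\ref{thm:low}(i), if $\tau>0$ then $\|R\|_2\le C/\tau$.
\end{lemma}

\begin{proof}
Clearly $R\le m/\sigma^2$. Let $k\ge0$ be an integer with $s-m+k\ge5$. If $k<m$, delete
$k$ rows of $A$. The inverse Gram matrix of the remaining rows has diagonal entries
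distributed as $1/\chi^2_{s-m+k}$. By interlacing,
\[
 \|R\|_2\le\frac{\min\{k,m\}}{\sigma^2}+\frac{Cs(m-k)_+}{s-m+k},
\]
where the first term is absent for $k=0$. The bound is trivial for $k\ge m$.

If $m>s$, take $k=6p$. This gives $C(p/\sigma^2+s^2/p)\le Cp/\sigma^2$. If
$p=s-m\ge5$, take $k=0$, which gives $Csm/p$. In the remaining cases $m\le s$,
$\sigma s\ge1$ and $p\le4\sigma s$; take $k=5p$. Since $s\le m+p$, we have
\[
 \min\{p,m\}/\sigma^2\le16s^2\min\{p,m\}/p^2\le32sm/p,
\]
and the bound is again $Csm/p$. Combining each case with $R\le m/\sigma^2$ proves the
lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:low}}]
(i) We may assume $\tau>0$. Let $d'=d-s$ and $0<\gamma\le1/2$. For
$\xi\in\{\pm1\}^{d'}$, placed in the last $d'$ coordinates, set
$u_\xi=\sqrt{1-\gamma^2}\,e_s+\gamma\xi/\sqrt{d'}$. Let $B_\xi$ have rows
$e_1,\dots,e_{s-1},u_\xi$. If $\xi$ and $\xi'$ differ in $j$ places, then
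$\sin^2\angle(B_\xi,B_{\xi'})\ge2\gamma^2j/d'$. Draw
\[
 \theta_t=\frac1{\sqrt{2s}}\sum_{i<s}\zeta_{t,i}e_i+\epsilon_t\sqrt{2\lambda}\,u_\xi,
\]
with independent $\zeta_{t,i}\sim\pi_0$ and random signs $\epsilon_t$. Since
$\lambda\le c/s$, we have $\|\theta_t\|\le1$ and
$\E\theta_t\theta_t^\top\succeq2\lambda B_\xi^\top B_\xi$. Since $T\ge Cs$, sub-Gaussian
covariance concentration \cite[Theorem 4.7.1]{Ver} shows that Assumption~\ref{A2} holds
with probability at least $0.9$.

Consider one task, and form $\Psi$ from the first $s-1$ columns of its design $X$. This
matrix has full row rank almost surely. Thus $y=\Psi(Z+\epsilon h_\xi)$, with $Z$ as in
Lemma~\ref{lem:hell} and $h_\xi=\sqrt{2\lambda}\,\Psi^\dagger Xu_\xi$. The vectors
$Xu_\xi$ are independent of $\Psi$, and $\|\Psi^\dagger\|_\F^2=R$.

Let $\xi,\xi'$ differ in one place, so that $\|u_\xi-u_{\xi'}\|^2=4\gamma^2/d'$. Apply
Lemma~\ref{lem:hell} given $X$, then data processing and subadditivity over tasks. By
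Lemma~\ref{lem:trace}, the squared Hellinger distance between the two laws of the full
data is at most
\[
 \frac{CT\gamma^2}{d'}\min\{\lambda\E R,\ \lambda^2\E R^2\}\le
 \frac{CT\gamma^2\lambda^2}{d\,\tau(\lambda+\tau)} .
\]
Choose $\gamma=c\min\{1,\lambda^{-1}\sqrt{d\tau(\lambda+\tau)/T}\}$, so that the total
variation distance is at most $0.1$.

Let $\xi$ be uniform, and let $B_{\hat\xi}$ be closest to $\widehat B$ among the
$B_{\xi'}$. As in Assouad's lemma, each coordinate of $\hat\xi$ is wrong with probability
at least $0.45$. So at least $d'/10$ coordinates are wrong with probability at least
$0.35$. On that event the triangle inequality gives
$\sin\angle(\widehat B,B_\xi)\ge\gamma/5$. Removing the event on which
Assumption~\ref{A2} fails leaves probability at least $1/4$. This proves (i).

(ii) Let $k=\lceil4T\lambda\rceil\le5T\lambda$ and $n=sk\le T$. Set
$\theta_t=(a_t,Ea_t)$ for $t\le n$ and $\theta_t=0$ otherwise, where $a_t\in\R^s$ and
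$E\in\R^{(d-s)\times s}$. Consider the point where $E=0$ and each vector $\frac23e_i$,
$i\le s$, occurs $k$ times among the $a_t$. Assumption~\ref{A2} holds on a small ball
around this point. Put the uniform prior on that ball.

Fix generic designs and the randomness of the estimator. The polynomial map
$(E,a)\mapsto(y_t)_{t\le n}$ goes from dimension $s(d-s)+ns$ to dimension $nm$. The
latter is smaller, because $k(m-s)<d/2$. For almost every $E$, the responses and $E$
determine $a$. So, up to a null set, the map is injective on the set where the estimator
recovers the subspace exactly.

Outside a null set the map has locally constant rank. In local coordinates it is then a
projection with fibers of positive dimension. By Fubini's theorem, any measurable set on
which it is injective is null. Exact recovery therefore has probability zero under the
prior, which proves (ii).
\end{proof}

\end{document}
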